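# Dependent Reachable Sets for Many Pure Pursuers: Arbitrary Formations and the Half-Speed Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the joint dependent reachable set of $N\ge 3$ identical agents that follow one leader in $\mathbb R^d$, $d\ge2$, using the pure pursuit strategy with point capture. An initial configuration is called *universal* if, before any capture, the leader can place the followers exactly in every prescribed labeled formation around itself, up to scale. Universal configurations are characterized for every ratio $\mu>0$ of the leader's speed to the followers' speed. For $\mu\ge1$, every configuration is universal. For $\mu\le 1/2$ in the plane, none is. In all other cases they form a nonempty open set, namely the interior of the set from which a polygonal path of the leader makes all followers arrive simultaneously. In every dimension, $\mu>1/2$ is necessary and sufficient for all configurations in some ball, independent of $N$, to be universal. By time reversal, one shepherd can arrange arbitrarily many constant-speed fleeing agents, from any distinct positions, into every formation up to translation and dilation if and only if $\mu>1/2$.

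## 1 Introduction

An agent that commits to a feedback strategy gives its opponent partial control over its motion. Makkapati et al. [1] measured this control by the *dependent reachable set* (DRS), the set of positions to which an independent agent can lead a dependent agent. They studied one follower using constant bearing pursuit in the plane, and pointed to several agents and three dimensions as further settings. The deception problem that motivated them [2] involves pure pursuit, which they set aside because it lacks closed-form solutions.

This paper asks how much control the independent agent has over a whole group of pure pursuers. Under constant bearing pursuit every line of sight is frozen, so the group cannot be rearranged around the leader. Pure pursuit also appears to leave little freedom. All followers obey the same equation and receive the same input. Their mutual distances never increase, and a slower leader is caught within a bounded time. Nevertheless, it is shown here that from suitable initial configurations a slower leader can arrange any number of followers in any formation at a sufficiently small scale.

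Regarding earlier work, it is known that an evader can reach points outside the Apollonius circle against one pure pursuer [3]. Evasion from several pursuers with fixed strategies has been studied with capture time as the objective [4]. In herding, Bressan and Zhang [5] obtained confinement and approximate steering of a set by a repelling agent that may move arbitrarily fast. Ko and Zuazua [6] proved exact controllability for one driver and one evader, and treated larger groups numerically. The closest general result is due to Agrachev and Sarychev [7], who proved that generic driftless systems control finite ensembles of points exactly. Their motions are reversible, so a Lie rank condition suffices. In the present problem the rank condition holds at every speed, and it does not decide controllability. The speed ratio $1/2$ occurs classically as the limit for a bounded terminal turn rate in the pure pursuit of a straight-moving target [8].

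The contributions are listed below. They concern $N\ge3$ identical followers at distinct positions in $\mathbb R^d$, $d\geq 2$, with point capture.

1. If $\mu>1/2$, every group whose diameter is small relative to its distance from the leader is universal. The required smallness does not depend on $N$. This fails for $\mu\le1/2$ (Theorem 4.8).
2. For $\mu<1$, universal configurations are characterized in terms of simultaneous capture. In the plane they exist exactly when $\mu>1/2$. For $d\ge3$ they exist however slow the leader is (Theorem 4.9).
3. If $\mu\ge1$, every configuration is universal, and the location of the formation can also be prescribed (Theorem 4.10).
4. The ratio $1/2$ is the exact threshold for herding constant-speed fleeing agents from arbitrary positions into arbitrary formations, up to translation and dilation (Theorem 5.1).

Section 2 formulates the problem, and Section 3 collects properties of the reachable sets. Section 4 proves the main results, by finding which Taylor polynomials the leader can impose on a tight cluster of followers. Section 5 treats herding, and Section 6 concludes.

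## 2 Problem Statement

Consider an independent agent (the *leader*) at $x_I\in\mathbb R^d$ with maximum speed $v_I$, and $N$ dependent agents (the *followers*) at $x_1,\dots,x_N$ with speed $v_D$. Normalize $v_D=1$ and $v_I=\mu>0$. The leader obeys $\dot x_I=u$, and each follower heads directly at the leader. Every relative position $z_i=x_i-x_I$ therefore solves
$$\dot z=F_u(z):=-\frac{z}{|z|}-u. \tag{1}$$

**Assumption 2.1.** We have $d\ge2$ and $N\ge3$. The initial configuration $Z=(z_1,\dots,z_N)$ lies in the set $\mathcal X$ of $N$-tuples of distinct nonzero vectors.

Capture means $z_i=0$. A trajectory is *active* as long as no follower has captured the leader. By uniqueness of solutions, active trajectories stay in $\mathcal X$. Interiors and closures of sets of configurations are taken in $\mathcal X$, and $B(q,\delta)$ denotes an open ball in $\mathbb R^d$.

A control is *admissible* if it is measurable with $|u|\le\mu$. It is *polygonal* if it has finitely many constant pieces with $|u|=\mu$. The control class of [1] lies between these two.

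The joint DRS $\mathcal D(t)$ is the set of tuples $(x_1(t),\dots,x_N(t))$ attained on active trajectories. Write $Z\to Y$ if an admissible control steers $Z$ to $Y$ along an active trajectory. Write $Z\Rightarrow Y$ if $Z\to\lambda Y$ for some $\lambda>0$. Equation (1) is invariant under rotations and under simultaneous scaling of space and time. Hence $\Rightarrow$ is transitive, and it is unaffected by rescaling either side.

**Definition 2.2.** A configuration $Z$ is *universal* if $Z\Rightarrow Y$ for every $Y\in\mathcal X$. The set of universal configurations is denoted by $\mathcal U$.

For a universal initial configuration, $\bigcup_t\mathcal D(t)$ contains a translated and scaled copy of every labeled formation. Lemma 3.5 shows that polygonal controls then suffice, and that all sufficiently small scales occur.

**Problem 2.3.** Characterize $\mathcal U$ for all $\mu$, $d$ and $N$.

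For $\mu<1$, let $\mathcal C$ be the set of configurations from which some polygonal control makes all $N$ followers first reach the leader at the same instant.

## 3 Reachable Sets

The following standard facts are used; see [9, 10, 11].

* **(F1)** (Krener's theorem.) Suppose a family of smooth vector fields is bracket generating at a point. Then every neighborhood of that point contains a nonempty open set of points reachable from it by finitely many forward arcs of the fields. The same holds in reversed time.
* **(F2)** If a family of smooth vector fields spans every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward arcs of the fields.
* **(F3)** (Relaxation.) On a compact time interval, an active trajectory of an admissible control is a uniform limit of trajectories of polygonal controls with the same initial state.
* **(F4)** If the linearization of a smooth control system at an equilibrium is controllable, then all nearby states can be steered to the equilibrium by small controls.

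The first lemma gives the obstruction at low speeds. For two followers, define
$$\beta(z_1,z_2)=\frac{|z_1|-|z_2|}{|z_1-z_2|}.$$

**Lemma 3.1.** *Along an active trajectory, $|z_1-z_2|$ is nonincreasing. If $\mu\le1/2$ and $\beta\ge1/\sqrt2$ at some time, then $\beta\ge1/\sqrt2$ at all later times.*

*Proof.* Put $r_i=|z_i|$, $e_i=z_i/r_i$, $\rho=|z_1-z_2|$ and $\sigma=|e_1-e_2|/2$. From (1),
$$\dot\rho=-\frac{2(r_1+r_2)\sigma^2}{\rho},\qquad \dot r_1-\dot r_2=-u\cdot(e_1-e_2)\ge-2\mu\sigma .$$
Also
$$\rho^2=(r_1-r_2)^2+4r_1r_2\sigma^2\le\beta^2\rho^2+(r_1+r_2)^2\sigma^2.$$
For $\beta\ge0$ and $\mu\le1/2$, it follows that
$$\dot\beta\ge\frac{2\sigma}{\rho}\Big(\beta\,\frac{(r_1+r_2)\sigma}{\rho}-\mu\Big)\ge\frac{2\sigma}{\rho}\Big(\beta\sqrt{1-\beta^2}-\frac12\Big).$$
The last expression vanishes at $\beta=1/\sqrt2$ and is Lipschitz in $\beta$ nearby. The comparison principle gives the claim. ∎

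For a single follower, write $r=|z|$, $e=z/r$ and $u=ce-w$ with $w\perp e$. In the time $s$ defined by $ds=dt/r$,
$$\frac{de}{ds}=w,\qquad \frac{d\ln r}{ds}=-(1+c),\qquad |w|^2+c^2\le\mu^2. \tag{2}$$
In particular, capture cannot occur at finite $s$.

Fix a unit vector $p$ for the rest of the paper. The *straight run* is the control $u\equiv-\mu p$. Let $\theta$ be the angle between $z$ and $p$. For $\mu<1$, define the ellipsoid
$$\mathcal E=\{z:|z|+\mu\,z\cdot p=1+\mu\},$$
which passes through $p$.

**Lemma 3.2.**

(a) *A single follower can be steered from any $z\neq0$ to a positive multiple of any nonzero vector. For $z$ near $p$, a positive multiple of $p$ can be reached in time $O(|z-p|)$.*

(b) *Consider the straight run with $\theta(0)<\pi$. If $\mu>1$, then $z(t)/t\to(\mu-1)p$. If $\mu=1$, then $r\cos^2(\theta/2)$ is constant, and $z(t)$ tends to this constant times $p$, locally uniformly in $z(0)$.*

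(c) *If $\mu<1$, the straight run gives simultaneous capture exactly when all followers start on a common positive multiple of $\mathcal E$. If $z(0)\in\mathcal E$ and $\theta(0)<\pi$, then $z(t)/(1-(1-\mu)t)$ stays on $\mathcal E$ and tends to $p$ at capture.*

(d) *For every $Y\in\mathcal X$ and $\delta>0$, some configuration $Z$ contained in $B(p,\delta)$ satisfies $Z\Rightarrow Y$.*

*Proof.* For (a), take $c=0$ in (2) and move $e$ along a great circle at speed $\mu$.

On the straight run,
$$\frac{d\theta}{ds}=-\mu\sin\theta,\qquad \dot r=\mu\cos\theta-1,\qquad \frac{d}{dt}(r+\mu\,z\cdot p)=-(1-\mu^2).$$
Thus $\theta\to0$ as $s\to\infty$ whenever $\theta(0)<\pi$, and (b) and (c) follow.

For (d), choose a unit vector $q$ such that no $y_i$ is a negative multiple of $q$. Integrate (1) backward from $Y$ with $u=\mu q$. The angle between each follower and $q$ obeys the equation for $\theta$ above, so $z_i(-t)/t\to(1+\mu)q$. Hence configurations arbitrarily close to $(q,\dots,q)$ lead to multiples of $Y$. Pull them back, after scaling, by a control from (a) that steers $p$ to a multiple of $q$. ∎

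Let $\mathcal P_k$ be the space of homogeneous polynomial vector fields of degree $k$ on $\mathbb R^m$, with bracket $[a,b]=Db\,a-Da\,b$. The next lemma is classical.

**Lemma 3.3.** *Let $m\ge2$. For $k\ge3$, the brackets $[\mathcal P_2,\mathcal P_{k-1}]$ span $\mathcal P_k$. The Lie algebra generated by $\mathcal P_1$ and the fields $x_j^2\partial_j$ contains $\mathcal P_2$.*

*Proof.* For $i\ne j$ and a multi-index $\gamma$,
$$[x_j^2\partial_j,x^\gamma\partial_j]=(\gamma_j-2)x_jx^\gamma\partial_j,\qquad [x_ix_j\partial_j,x^\gamma\partial_j]=(\gamma_j-1)x_ix^\gamma\partial_j,$$
$$[x_j^2\partial_i,x_ix_j^{k-2}\partial_j]=x_j^k\partial_j-2x_ix_j^{k-1}\partial_i .$$
Consider a monomial field $x^\alpha\partial_j$ of degree $k$. The first identity produces it if $\alpha_j=1$, and the second if $\alpha_j\notin\{1,k\}$. The third then produces it if $\alpha_j=k$. For $k=2$, the first two identities prove the second assertion. ∎

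The $k$-jet of a map or vector field at a point is its Taylor polynomial of degree $k$ there.

**Lemma 3.4.**

(a) *The fields $(F_u(z_1),\dots,F_u(z_N),u)$, $|u|=\mu$, which govern $(Z,x_I)$, are bracket generating on $\mathcal X\times\mathbb R^d$.*

(b) *Every $k$-jet of a vector field at $p$ is the jet of an element of the Lie algebra $\mathcal L$ generated by the fields $F_u$, $|u|=\mu$.*

*Proof.* (a) Put $V(z)=z/|z|=\nabla r$. Sums and differences of the fields give $(V(z_1),\dots,V(z_N),0)$ and all constant fields $(b,\dots,b,-b)$. Brackets then give $(\partial^\alpha V(z_1),\dots,\partial^\alpha V(z_N),0)$ for all $\alpha$.

Suppose that $(b_1,\dots,b_N)$ annihilates all these vectors at $Z$. Then the analytic function $y\mapsto\sum_i b_i\cdot V(z_i+y)$ has zero Taylor series at $0$. It therefore vanishes on the connected set $\mathbb R^d\setminus\{-z_1,\dots,-z_N\}$. As $y\to-z_i$, the $i$th term has no limit unless $b_i=0$, whereas the other terms converge. Hence all $b_i$ vanish. The constant fields supply the remaining $d$ directions.

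(b) The algebra $\mathcal L$ contains the constant fields and the gradients of all derivatives $\partial^\alpha r$. We claim that the $3$-jets of the functions $\partial^\alpha r$ at $p$ span all $3$-jets.

Otherwise, by analyticity, $Q(\partial)r\equiv0$ for a nonzero polynomial $Q$ with homogeneous parts $Q_0,\dots,Q_3$. By homogeneity, each $Q_j(\partial)r$ vanishes. These four functions are
$$Q_0r,\qquad \frac{Q_1}{r},\qquad \frac{\tfrac12r^2\Delta Q_2-Q_2}{r^3},\qquad \frac{3Q_3-\tfrac12r^2\Delta Q_3}{r^5}.$$
Thus $Q_0=Q_1=0$, $Q_2=\frac12r^2\Delta Q_2$ and $Q_3=\frac16r^2\Delta Q_3$. Taking Laplacians gives $\Delta Q_2=d\,\Delta Q_2$ and $\Delta Q_3=\frac{d+2}{3}\Delta Q_3$. Since $d\ge2$, this forces $Q=0$, and the claim follows.

The lowest-order Taylor terms at $p$ of elements of $\mathcal L$ span a graded Lie algebra. By the claim, it contains the constant fields, the symmetric linear fields and the fields $x_j^2\partial_j$. Commutators of symmetric matrices span the skew matrices, so it contains $\mathcal P_1$. By Lemma 3.3 it contains every $\mathcal P_k$. Any jet can therefore be matched degree by degree. ∎

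The next lemma converts approximate steering into exact steering. Define
$$\mathcal B(Y)=\{Z:Z\Rightarrow Y\},\qquad \mathcal K=\bigcap_{Y\in\mathcal X}\overline{\mathcal B(Y)} .$$
Both $\mathcal K$ and $\mathcal U$ are invariant under rotations and scaling.

**Lemma 3.5.**

(a) *If $Z\Rightarrow Z'$ and $Z'\in\mathcal K$, then $Z\in\mathcal K$. The same holds for $\mathcal U$.*

(b) *$\mathcal U=\operatorname{int}\mathcal K$ and $\mathcal K=\overline{\mathcal U}$.*

(c) *If $Z\in\mathcal U$ and $Y\in\mathcal X$, then for every sufficiently small $\lambda>0$, a polygonal control steers $Z$ to $\lambda Y$ without capture.*

*Proof.* (a) A fixed control acts as a local diffeomorphism of $\mathcal X$, and it pulls points of $\mathcal B(Y)$ back to points of $\mathcal B(Y)$. The statement for $\mathcal U$ is transitivity.

(b) Lemma 3.4(a) allows the use of (F1). If $Z\in\operatorname{int}\mathcal K$, then $Z$ reaches all points of a nonempty open subset of $\mathcal K$. This subset meets every $\mathcal B(Y)$, so $Z\in\mathcal U$.

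If $Z\in\mathcal U$, some control steers $Z$ into the nonempty open set $\operatorname{int}\mathcal B(Z)$. The same control shows that a neighborhood of $Z$ lies in $\mathcal B(Z)\subset\mathcal U\subset\mathcal K$.

Finally, if $Z\in\mathcal K$, then $\operatorname{int}\mathcal B(Z)\subset\operatorname{int}\mathcal K=\mathcal U$ by (a). This set accumulates at $Z$ by (F1).

(c) The set $\Lambda=\{\lambda:Z\to\lambda Z\}$ is closed under multiplication, and it lies in $(0,1]$ by Lemma 3.1. By (b) and (F1), $Z$ reaches a whole neighborhood of some $Z'\in\mathcal U$. If $Z'\to\lambda_0Z$, then $Z\to\tau Z'\to\tau\lambda_0Z$ for all $\tau$ near $1$. Hence $\Lambda$ contains an interval $[a,b]$ with $0<a<b<1$. Consecutive intervals $[a^n,b^n]$ eventually overlap, so $\Lambda$ contains all small positive numbers.

Choose $Y'$ interior to the set of configurations steered to $Y$ by polygonal controls. Since $Z\Rightarrow Y'$, we have $Z\to\lambda Y'$ for all small $\lambda$. By (F3), a polygonal control ends so close to $\lambda Y'$ that a second one reaches $\lambda Y$. ∎

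## 4 Dependent Reachable Sets

Two scenarios are considered. In the first, $\mu>1/2$, and the leader can deform a tight cluster of followers in all directions. In the second, $\mu\le1/2$ and $d\ge3$, and it can deform the cluster along a hypersurface facing it.

### 4.1 Maneuvers

A *maneuver* is an admissible control that steers $p$ to $\lambda p$, for some $\lambda>0$, without capture. Its flow map $\Phi$ is an analytic diffeomorphism near $p$. Associate with it the map
$$g(\xi)=\lambda^{-1}\Phi(p+\xi)-p,\qquad g(0)=0 .$$
For any number of distinct points $\xi_i$ in a neighborhood of $0$ that depends only on the maneuver,
$$(p+\xi_i)_i\Rightarrow(p+g(\xi_i))_i. \tag{3}$$
By scale invariance, maneuvers can be concatenated. The germs $g$ at $0$ thus form a semigroup $S$ under composition.

Let $G_k(\mathbb R^m)$ be the Lie group of $k$-jets of orientation-preserving local diffeomorphisms fixing $0$. In particular, $G_1(\mathbb R^m)=GL^+(m)$. Let $S_k\subset G_k(\mathbb R^d)$ consist of the $k$-jets of elements of $S$. A product of elements of $S_k$ is an interior point of $S_k$ whenever one factor is.

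The linear part $Dg(0)$ is the final value of $A=D\Phi_t(p)/r(t)$. Since $DF_u=-(I-ee^\top)/r$, equation (2) gives
$$\frac{dA}{ds}=(ee^\top+cI)A,\qquad A(0)=I. \tag{4}$$
Every loop $e(s)$ based at $p$, together with a function $c(s)$ satisfying $|de/ds|^2+c^2\le\mu^2$, defines a maneuver. Take an orthonormal basis $p_1=p,p_2,\dots,p_d$. The constant loop gives
$$\exp(cL)\operatorname{diag}(\exp L,1,\dots,1)\in S_1\qquad(L\ge0,\ |c|\le\mu). \tag{5}$$

**Lemma 4.1.** *For all $\mu>0$ and $k\ge1$, the identity is a limit of interior points of $S_k$.*

*Proof.* Consider the manifold of $k$-jets at $p$ of orientation-preserving local diffeomorphisms into $\mathbb R^d\setminus\{0\}$. A vector field acts on it by composition with its flow, and this action preserves brackets. By Lemma 3.4(b), the fields induced by the $F_u$ are bracket generating at the identity jet. By (F1), there are open sets of jets of flow maps arbitrarily near the identity.

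Take a jet $j$ in such a set. By Lemma 3.2(a), a short control steers $j(p)$ to $\lambda p$ with $\lambda$ near $1$. Appending this control maps a neighborhood of $j$ onto an open set of jets of flow maps. Those with value $\lambda p$ give, after normalization, a nonempty open subset of $G_k(\mathbb R^d)$. It lies in $S_k$ and is near the identity. ∎

The following lemma uses half-space arguments familiar from the theory of subsemigroups of Lie groups; compare [12, 13].

**Lemma 4.2.** *Let $m\ge2$. If a subsemigroup $\Sigma\subset G_k(\mathbb R^m)$ has nonempty interior and its linear parts exhaust $GL^+(m)$, then $\Sigma=G_k(\mathbb R^m)$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, induction shows that $\Sigma$ projects onto $G_{k-1}(\mathbb R^m)$. The kernel of this projection is $\{\mathrm{id}+v:v\in\mathcal P_k\}$. It suffices to prove that the additive semigroup
$$\Sigma_0=\{v\in\mathcal P_k:\mathrm{id}+v\in\Sigma\}$$
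equals $\mathcal P_k$. It has nonempty interior, since an interior element of $\Sigma$ can be multiplied into the kernel by another element of $\Sigma$.

Suppose first that $\Sigma_0$ positively spans $\mathcal P_k$. Then finitely many of its elements do, and every vector is within a fixed distance of a sum of these elements. Also, $\Sigma_0$ contains arbitrarily large balls, obtained by adding copies of one ball. Together these facts give $\Sigma_0=\mathcal P_k$.

Otherwise some nonzero linear functional $\ell$ is nonnegative on $\Sigma_0$. We show that this is impossible.

Let $k=2$, $v\in\Sigma_0$ and $R\in SO(m)$. Choose $g,g'\in\Sigma$ with linear parts $R$ and $R^{-1}$. Then
$$g(\mathrm{id}+v)^ng'=\mathrm{id}+nRvR^{-1}+v_0,$$
with $v_0$ independent of $n$. Hence $\ell(RvR^{-1})\ge0$. The average $\bar v$ of $RvR^{-1}$ over $SO(m)$ is even and commutes with rotations. A half-turn in a plane containing $x$ and $\bar v(x)$ gives $\bar v(x)=\bar v(-x)=-\bar v(x)$, so $\bar v=0$. Consequently $\ell(v)=0$ for all $v\in\Sigma_0$. This contradicts the fact that $\Sigma_0$ has nonempty interior.

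Let $k\ge3$, $a\in\mathcal P_2$ and $b\in\mathcal P_{k-1}$. Put $f_1=\mathrm{id}+a$ and $f_2=\mathrm{id}+b$. In $G_k(\mathbb R^m)$ we have $f_1f_2f_1^{-1}f_2^{-1}=\mathrm{id}-[a,b]$. The kernel commutes with all jets whose linear part is $I$, so
$$f_1^nf_2^nf_1^{-n}f_2^{-n}=\mathrm{id}-n^2[a,b].$$
Replace each of $f_1^{\pm1},f_2^{\pm1}$ by an element of $\Sigma$ with the same $(k-1)$-jet. This gives $-n^2[a,b]+nv_0\in\Sigma_0$ for a fixed $v_0$, and hence $\ell([a,b])\le0$. Replacing $a$ by $-a$ gives $\ell([a,b])=0$. By Lemma 3.3, $\ell=0$, a contradiction. ∎

### 4.2 The First Scenario: $\mu>1/2$

The threshold arises because (4) becomes oscillatory when the line of sight turns at a rate above $1/2$. As in [14], periodicity then allows motions to be undone.

**Lemma 4.3.** *If $\mu>1/2$, then $S_k=G_k(\mathbb R^d)$ for every $k$.*

*Proof.* By Lemmas 4.1 and 4.2, it suffices to treat $k=1$.

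Fix $j\ge2$. Let $e$ rotate in the plane $\Pi_j=\operatorname{span}(p_1,p_j)$ at a constant rate $\omega\in(1/2,\mu]$, with $c=0$. Then (4) acts trivially on $\Pi_j^\perp$. On $\Pi_j$, in the frame rotating with $e$, its generator is $\frac12I+M_\omega$, where
$$M_\omega=\begin{pmatrix}1/2&\omega\\-\omega&-1/2\end{pmatrix},\qquad M_\omega^2=-\big(\omega^2-\tfrac14\big)I .$$
Thus $\exp(sM_\omega)$ has period $T_\omega=2\pi/\sqrt{\omega^2-1/4}$. The products of these matrices with $s\ge0$ therefore form a group. This group is $SL(2,\mathbb R)$, because two different matrices $M_\omega$ generate its Lie algebra.

Appending one full period leaves such a product unchanged and turns $e$ through the angle $\omega T_\omega$. This angle is continuous in $\omega$ and tends to infinity as $\omega\downarrow1/2$. Hence the total turn can be made a multiple of $2\pi$, which closes the loop. We conclude that
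$$\text{for each }P\in SL(\Pi_j)\text{ there is }\rho>0\text{ with }(\rho P)\oplus I\in S_1. \tag{6}$$

Place the matrix (5) between two elements (6) that correspond to opposite quarter-turns. This moves the entry $\exp L$ to position $j$, at the cost of a fixed positive diagonal factor. Multiply these matrices for $j=2,\dots,d$ and (5) itself, using a common $c$. For a fixed positive diagonal matrix $C$, we obtain
$$C\operatorname{diag}\Big(\exp\big(L_j+c\textstyle\sum_iL_i\big)\Big)_{j=1}^d\in S_1\qquad(L_j\ge0,\ |c|\le\mu).$$
Given real numbers $b_j$, take $L_j=L+b_j$ and $c=-L/(dL+\sum_ib_i)$. The exponents then equal $b_j$. For large $L$ this choice is admissible, because $|c|\to1/d<\mu$.

Thus $S_1$ contains all positive diagonal matrices. By (6), it contains every subgroup $SL(\Pi_j)\oplus I$. These subgroups and the positive diagonal matrices generate $GL^+(d)$. ∎

### 4.3 The Second Scenario: $\mu\le1/2$ and $d\ge3$

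In this subsection, let $H=p^\perp$ and $m=d-1\ge2$. Write $\xi=\eta+\nu p$ with $\eta\in H$. Let $G_H$ be the group of matrices $A\in GL^+(d)$ with $AH=H$ whose *normal multiplier* $\kappa(A)=p\cdot Ap$ is positive.

**Lemma 4.4.** *In the second scenario, every element of $GL^+(H)$ is the restriction of some $A\in G_H\cap\operatorname{int}S_1$. If such an $A$ restricts to $bI$ with $b>0$, then $\kappa(A)>b$.*

*Proof.* The restrictions of the elements of $G_H\cap\operatorname{int}S_1$ form an open subsemigroup $\Sigma$ of $GL^+(H)$.

We first show that $\Sigma$ is nonempty. By (4), the unit normal $\mathbf n=A^{-\top}p/|A^{-\top}p|$ of $AH$ satisfies
$$\frac{d\mathbf n}{ds}=-(e\cdot\mathbf n)e+(e\cdot\mathbf n)^2\mathbf n .$$
At $e=\mathbf n=p$, the linearized system is $\delta e'=w$, $\delta\mathbf n'=\delta\mathbf n-\delta e$, which is controllable. By Lemma 4.1, take an element of $\operatorname{int}S_1$ near $I$. By (F4), a further maneuver returns $(e,\mathbf n)$ to $(p,p)$. The product lies in $G_H\cap\operatorname{int}S_1$.

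By (5), $\Sigma$ is invariant under multiplication by positive scalars. By rotational symmetry, it is invariant under conjugation by $SO(H)$. Take $B\in\Sigma$, with polar decomposition $B=PO$. Choose $R_0\in SO(H)$ so that $OR_0$ permutes an orthonormal eigenbasis of $P$ cyclically, up to signs. Then $(BR_0)^{2m}$ is a positive scalar matrix.

Rotations of finite order are dense in $SO(H)$. Choose a rotation $R$, of finite order $q$, so close to $R_0$ that $B'=BR_0R^{-1}\in\Sigma$. For $n=2mq$,
$$B'\,(RB'R^{-1})\cdots(R^{n-1}B'R^{1-n})=(B'R)^nR^{-n}=(BR_0)^n .$$
Thus $\Sigma$ contains a positive scalar matrix, and hence contains $I$. An open subsemigroup of a connected group that contains the identity is the whole group. This proves the first assertion.

Now let $A\in G_H\cap S_1$ restrict to $bI$, and write $Ap=\kappa p+a$ with $a\in H$. Take $\eta\in H$ with $|\eta|<1$. For small $\varepsilon>0$, both pairs $(p+\varepsilon(p\pm\eta),\,p)$ have $\beta>1/\sqrt2$. Apply the maneuver, use Lemma 3.1, and let $\varepsilon\to0$. This gives $\kappa\ge|a\pm b\eta|$ for both signs, so $\kappa\ge b|\eta|$. Hence $\kappa\ge b$.

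If $A$ is interior to $S_1$, then $\kappa$ can be decreased within $S_1$ without changing $A|_H$. The inequality is therefore strict. ∎

**Lemma 4.5.** *In the second scenario, let $k\ge2$. There is a polynomial $\psi(\eta)=O(|\eta|^2)$ such that the following holds in the coordinates $(\eta,\nu-\psi(\eta))$. For every $\gamma\in G_k(H)$, some $g\in S$ with $Dg(0)\in G_H\cap\operatorname{int}S_1$ satisfies*
$$g(\eta,0)=(\gamma(\eta),0)+O(|\eta|^{k+1}).$$

*Proof.* Every $A\in\operatorname{int}S_1$ is the linear part of an element of $\operatorname{int}S_k$. Indeed, choose $j\in\operatorname{int}S_k$ so near the identity that $A\,Dj(0)^{-1}\in S_1$. Lift this matrix to $S_k$ and compose with $j$.

By Lemma 4.4, there is therefore $g_0\in\operatorname{int}S_k$ whose linear part lies in $G_H$, restricts to $I$, and has normal multiplier $\kappa>1$.

Jets with linear part in $G_H$ act on the $k$-jets of graphs $\nu=\psi_2(\eta)+\dots+\psi_k(\eta)$, where $\psi_j$ is homogeneous of degree $j$. The preimage $\tilde\psi$ of $\psi$ under $g_0=(g_0^\eta,g_0^\nu)$ is determined by
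$$g_0^\nu(\eta,\tilde\psi(\eta))=\psi\big(g_0^\eta(\eta,\tilde\psi(\eta))\big)+O(|\eta|^{k+1}).$$
Comparing terms of degree $j$ gives
$$\tilde\psi_j=\kappa^{-1}\psi_j+Q_j(\psi_2,\dots,\psi_{j-1}),$$
with polynomial maps $Q_j$. Since $\kappa>1$, induction on $j$ shows that all orbits of $g_0^{-1}$ converge to a single fixed jet $W$. Let $\psi$ define $W$. From now on, use the coordinates in which $W=\{\nu=0\}$.

Consider the elements of $\operatorname{int}S_k$ that preserve $W$ and have linear part in $G_H$. Their restrictions to $W$ form a subsemigroup $\Sigma\subset G_k(H)$. It is open, as composition with maps $(\gamma(\eta),\nu)$ near the identity shows.

Let $B\in GL^+(H)$. Choose $g\in\operatorname{int}S_k$ whose linear part lies in $G_H$ and restricts to $B$. The graph jets $W_n=g_0^{-n}g^{-1}W$ tend to $W$. Let $\Theta_n(\eta,\nu)=(\eta,\nu+\phi_n(\eta))$ be the shear taking $W$ to $W_n$. It has linear part $I$ and tends to the identity, so $\Theta_ng_0\in\operatorname{int}S_k$ for large $n$. The product
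$$g\,g_0^n\,(\Theta_ng_0)\in\operatorname{int}S_k$$
preserves $W$, and its linear part restricts to $B$. Lemma 4.2 now gives $\Sigma=G_k(H)$. Finally, linear parts of elements of $\operatorname{int}S_k$ lie in $\operatorname{int}S_1$. ∎

### 4.4 From Jets to Configurations

The two scenarios are now treated together. In the first, put $H=\mathbb R^d$ and omit the coordinate $\nu$. In the second, use the coordinates of Lemma 4.5, which agree with the Cartesian ones to first order. Set $k=N+1$.

Apply Lemmas 4.3–4.5 to $\gamma^{-1}$ and invert the resulting germ. This yields the following property.

> **(P)** If $\gamma\in G_k(H)$ has linear part $bI$ with $b>0$, then there is $f$ with $f^{-1}\in S$ and $f(\eta,0)=(\gamma(\eta),0)+O(|\eta|^{k+1})$. In the second scenario, its normal multiplier lies in $(0,b)$.

By (3), applying such an $f$ to all followers near $p$ preserves membership in every set $\mathcal B(Y)$. The next lemma is a form of Koenigs's classical linearization argument [15].

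**Lemma 4.6.** *Let $f$ be an analytic germ with $f(0)=0$ and $A=Df(0)$. Suppose $(2A)^n$ converges to a matrix $\Pi$. Then $2^nf^n$ converges near $0$ to an analytic map $h$ with values in the range of $\Pi$. It satisfies $Dh(0)=\Pi$ and $h\circ f=h/2$.*

*Proof.* The spectral radius of $A$ is at most $1/2$. In a suitable norm, $|f(\xi)|\le0.6|\xi|$ on a small complex ball. Put $R(\xi)=f(\xi)-A\xi$. Then
$$2^nf^n(\xi)=(2A)^n\xi+\sum_{j<n}(2A)^{n-1-j}\,2^{j+1}R(f^j(\xi)).$$
The $j$th summand is $O(0.72^j|\xi|^2)$, uniformly in $n$. Hence the expression converges uniformly to $\Pi\big(\xi+\sum_j2^{j+1}R(f^j(\xi))\big)$, and all the assertions follow. ∎

Let $\mathcal X_H$ be the set of $N$-tuples of distinct nonzero points of $H$. Call $a\in\mathcal X_H$ a *profile* of $Y$ if there are configurations $(p+\xi_i^n)_i\in\mathcal B(Y)$, for all large $n$, with $2^n\xi_i^n\to a_i$. This condition is unchanged by a change of coordinates whose derivative at $0$ is $I$.

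**Lemma 4.7.** *In either scenario, every $a\in\mathcal X_H$ is a profile of every $Y\in\mathcal X$.*

*Proof.* We first produce one profile. Take $f$ from (P) with $\gamma(\eta)=\eta/2$. The matrix $2Df(0)$ is the identity on $H$, and its remaining eigenvalue, if any, lies in $(0,1)$. Its powers converge to a projection onto $H$. Lemma 4.6 gives a nonconstant analytic map $h=\lim2^nf^n$ into $H$.

By Lemma 3.2(d) and (F1), $\mathcal B(Y)$ contains open sets of configurations $(p+\xi_i)_i$ with all $\xi_i$ arbitrarily small. By analyticity, one of these configurations has distinct nonzero values $h(\xi_i)$. Its iterates under $f$ show that $(h(\xi_i))_i$ is a profile.

Next we move a given profile $a$. Let $v$ be a homogeneous polynomial field on $H$ of degree $l$, where $2\le l\le k$. Suppose its flow $\varphi_t$ exists from every $a_i$ up to a time $t>0$. Take $f$ from (P) with $\gamma=\mathrm{id}+v$.

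Put $\varepsilon=2^{-n}$ and $(\eta,\nu)=\varepsilon(\zeta,\chi)$. On bounded sets of $(\zeta,\chi)$, for small $\varepsilon$, one application of $f$ gives
$$\zeta^+=\zeta+\varepsilon^{l-1}v(\zeta)+O(\varepsilon^l+|\chi|),\qquad |\chi^+|\le\kappa'|\chi|+O(\varepsilon^l),$$
where $\kappa'<1$ is a constant.

Apply $f$ exactly $\lfloor t\varepsilon^{1-l}\rfloor$ times to $\xi_i^n$. Initially $\zeta=a_i+o(1)$ and $\chi=o(1)$. As long as the iterates remain in a fixed bounded set, the sum of $|\chi|$ over the steps is $o(1)+O(\varepsilon)$. The recursion for $\zeta$ is thus Euler's method for $v$, with step $\varepsilon^{l-1}$ and perturbations of total size $o(1)$. By the discrete Gronwall inequality, the iterates stay near the exact orbit throughout. They end at $(\varphi_t(a_i),0)+o(1)$. Hence $(\varphi_t(a_i))_i$ is a profile. The same argument applies to $-v$.

These fields, acting on all $N$ points at once, span every tangent space of $\mathcal X_H$. To see this, choose a linear form $\ell$ with distinct nonzero values at the $N$ points. Linear combinations of $\ell^2,\dots,\ell^{N+1}$ interpolate arbitrary values there. Since $\dim H\ge2$, the manifold $\mathcal X_H$ is connected. Fact (F2) completes the proof. ∎

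### 4.5 Main Results

**Theorem 4.8.** *Let $d\ge2$. If $\mu>1/2$, there is $\delta=\delta(\mu,d)>0$ such that, for every $N\ge3$ and $q\ne0$, every configuration contained in $B(q,\delta|q|)$ is universal. If $\mu\le1/2$, every ball contains configurations that are not universal.*

*Proof.* Let $\mu>1/2$. By Lemma 4.3, fix $g\in S$ with $Dg(0)=I/2$. This choice does not depend on $N$. By Lemma 4.6, there is a diffeomorphism $h$ from a neighborhood $\mathcal O$ of $0$ onto a ball centered at $0$, with $Dh(0)=I$ and $h\circ g=h/2$. Take $\mathcal O$ small enough for (3) to hold on it.

Let $\xi_1,\dots,\xi_N\in\mathcal O$ be distinct and nonzero, and let $Y\in\mathcal X$. By Lemma 4.7, there are $(p+\xi_i^n)_i\in\mathcal B(Y)$ with $2^n\xi_i^n\to h(\xi_i)$. Put
$$\tilde\xi_i^n=h^{-1}\big(2^nh(\xi_i^n)\big).$$
Then $\tilde\xi_i^n\to\xi_i$ and $g^n(\tilde\xi_i^n)=\xi_i^n$. By (3), $(p+\tilde\xi_i^n)_i\in\mathcal B(Y)$. Since $Y$ is arbitrary, $(p+\xi_i)_i\in\mathcal K$.

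As $\mathcal K$ is closed, it contains all configurations in $p+\mathcal O$. These form an open set, so they are universal by Lemma 3.5(b). Rotation and scaling give the statement for every $q$.

Let $\mu\le1/2$. Every ball contains two points on one ray from the origin. In a suitable order they have $\beta=1$. By Lemma 3.1, followers starting there never become equidistant from the leader before capture. ∎

**Theorem 4.9.** *Let $N\ge3$ and $0<\mu<1$.*

(a) *If $d=2$ and $\mu\le1/2$, then $\mathcal U=\emptyset$.*

(b) *If $d\ge3$, or if $d=2$ and $\mu>1/2$, then*
$$\mathcal U=\operatorname{int}\mathcal C\neq\emptyset,\qquad \mathcal C\subset\overline{\mathcal U}.$$

*Proof.* (a) Suppose $Z\Rightarrow Y$, where all $y_i$ lie on the unit circle. Two followers cannot share a ray from the leader at any time on this trajectory. If they did, Lemma 3.1 would keep $\beta\ge1/\sqrt2$, whereas $\beta=0$ at the end. Hence the cyclic order of the directions of $z_1,z_2,z_3$ is constant. Thus $Z$ cannot reach targets on the circle with both cyclic orders.

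(b) We first show that all configurations on $\mathcal E$ sufficiently near $p$ belong to $\mathcal K$. In the first scenario this follows from Theorem 4.8.

In the second scenario, write $x=z\cdot p$ and $\eta=z-xp$, and define
$$\hat\eta=\Big(\frac{r+x}{2}\Big)^{-1/(1-\mu)}\eta,\qquad \hat\nu=\frac{r+\mu x}{1+\mu}-1 .$$
These are coordinates near $p$ that agree with the Cartesian coordinates of $z-p$ to first order. In them, $\mathcal E=\{\hat\nu=0\}$. On the straight run,
$$\dot\eta=-\frac{\eta}{r},\qquad \frac{d}{dt}(r+x)=-(1-\mu)\frac{r+x}{r}.$$
So $\hat\eta$ is conserved, while $\hat\nu$ decreases at rate $1-\mu$. Run until $p$ reaches $\lambda p$, where $0<\lambda\le1$, and rescale by $1/\lambda$. This maneuver acts as
$$(\hat\eta,\hat\nu)\mapsto\big(\lambda^{\mu/(1-\mu)}\hat\eta,\ \lambda^{-1}\hat\nu\big). \tag{7}$$
Both $|\hat\eta|$ and $|\hat\nu|$ change monotonically with $\lambda$. Hence (7) is valid whenever its two endpoints lie in a fixed small box $|\hat\eta|,|\hat\nu|<\delta$.

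Consider a configuration in this box with coordinates $(a_i,0)$, where $a\in\mathcal X_H$. By Lemma 4.7, every $\mathcal B(Y)$ contains configurations with coordinates $2^{-n}(a_i+o(1),o(1))$. Take their preimages under (7) with $\lambda^{\mu/(1-\mu)}=2^{-n}$. These lie in $\mathcal B(Y)$ and converge to $(a_i,0)_i$. So the configuration belongs to $\mathcal K$. Closedness of $\mathcal K$ covers the case in which one follower is at $p$.

In both scenarios, Lemmas 3.2(c) and 3.5(a) now show that $\mathcal K$ contains every configuration on $\mathcal E$ that avoids the single point with $\theta=\pi$. By closedness, it contains all configurations on $\mathcal E$.

Let $Z\in\mathcal C$. At the start of the last leg of the leader's path, the followers lie on a rotated and scaled copy of $\mathcal E$, by Lemma 3.2(c). Hence $Z\in\mathcal K$.

Conversely, let $Z\in\mathcal U$. By Lemma 3.5(c), a polygonal control puts all followers on a multiple of $\mathcal E$. The straight run then gives simultaneous capture. Therefore
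$$\mathcal U\subset\mathcal C\subset\mathcal K .$$
Lemma 3.5(b) gives $\mathcal U=\operatorname{int}\mathcal C$ and $\mathcal C\subset\overline{\mathcal U}$. Since $\mathcal C$ is nonempty, so is $\mathcal U$. ∎

The leader may therefore start surrounded. For $1/2<\mu<1$, every configuration on $\mathcal E$ that avoids the point $\theta=\pi$ is universal, by Lemma 3.2(c) and Theorem 4.8. For $d\ge3$ and any $\mu\in(0,1)$, every configuration on $\mathcal E$ is a limit of universal ones.

### 4.6 The Case of $v_I\ge v_D$

**Theorem 4.10.** *Let $\mu\ge1$, $d\ge2$ and $N\ge3$. Then $\mathcal U=\mathcal X$. Moreover, fix an initial state, $Y\in\mathcal X$ and $x_*\in\mathbb R^d$. For every sufficiently small $\lambda>0$, a polygonal control reaches $x_I=x_*$ and $x_i=x_*+\lambda y_i$, $i=1,\dots,N$, without capture.*

*Proof.* After a rotation, assume that no follower has $\theta=\pi$. If $\mu>1$, Lemma 3.2(b) shows that the straight run brings all followers into one of the balls of Theorem 4.8.

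Let $\mu=1$. Call $\rho\ge1$ *good* if one admissible control carries the whole segment $[1,\rho]p$, without capture, into one of those balls. Such a control also works on a neighborhood of the segment. The good values therefore form an interval $[1,\rho_*)$ with $\rho_*>1$.

Suppose $\rho_*<\infty$. Let $q_1$ and $q_2$ be obtained by turning $p$ through the angles $\alpha$ and $2\alpha$ in a fixed plane. Apply $u=-q_1$ for unit time, and $u=-q_2$ afterward.

Consider a follower starting at $rp$, with $1\le r\le\rho_*$. It ends the first leg at the angle $\theta=\alpha\exp(-1/r)+O(\alpha^3)$ from $q_1$, and hence at the angle $\theta+\alpha$ from $q_2$. By Lemma 3.2(b), it converges uniformly in $r$ to $r_\infty(r)q_2$, where
$$r_\infty(r)=r\,\frac{\cos^2(\alpha/2)\cos^2((\theta+\alpha)/2)}{\cos^2(\theta/2)}=r\Big[1-\frac{\alpha^2}{2}\big(1+\exp(-1/r)\big)+O(\alpha^4)\Big].$$
This function is smooth in $(r,\alpha)$ and equals $r$ at $\alpha=0$. It is thus increasing in $r$ for small $\alpha$. The expansion gives $r_\infty(\rho_*)/r_\infty(1)<\rho_*$ for small $\alpha>0$.

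The limit segment is therefore a rotated and scaled good segment. Stopping the second leg after a long finite time shows that $\rho_*$ is good, which is a contradiction. So every $\rho$ is good. Under the straight run, the given followers converge to finitely many points of the open ray through $p$. They can therefore be brought into a ball of Theorem 4.8. Thus $\mathcal U=\mathcal X$ for all $\mu\ge1$.

It remains to prescribe the location. For a unit vector $q$, the admissible control $u=-q$ translates the leader and keeps every positive multiple of $(q,2q,\dots,Nq)$ fixed. By universality, the system can visit such configurations for $q=\pm p_1,\dots,\pm p_d$. It can then reach $\lambda Y'$, for any given $Y'$ and all small $\lambda$. The times spent at the $2d$ intermediate configurations give an arbitrary final position of the leader.

By Lemma 3.4(a) and (F1), choose $(Y',x')$ interior to the set of states $(Z,x_I)$ steered to $(Y,0)$ by polygonal controls. For all small $\lambda$, the state $(\lambda Y',x_*+\lambda x')$ is reachable. By (F3), a polygonal control comes close enough to it for a second one to reach $(\lambda Y,x_*)$. ∎

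## 5 The Herding Problem

Suppose now that the dependent agents use pure evasion, moving directly away from the leader at unit speed:
$$\dot z_i=\frac{z_i}{|z_i|}-u. \tag{8}$$
Reversing time and changing the sign of $u$ turns (8) into (1). Hence (8) can be steered from $Y$ to $Z$ exactly when $Z\to Y$. The restriction on the initial configuration in Theorem 4.8 then becomes a restriction only on the final position of the leader.

**Theorem 5.1.** *Consider (8) with $d\ge2$.*

(a) *Let $\mu>1/2$ and $N\ge3$. Take any initial configuration in $\mathcal X$ and any distinct points $a_1,\dots,a_N$. For every sufficiently large $L$, a polygonal control reaches $x_i=x_*+La_i$, $i=1,\dots,N$, for some $x_*\in\mathbb R^d$.*

(b) *Let $\mu\le1/2$. There are $N$, an initial configuration and a formation such that no translated and dilated copy of the formation can be reached. For $d=2$, one may take $N=5$.*

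*Proof.* (a) Let $Y$ be the initial configuration. By Theorem 4.8, $Z=(p+\varepsilon a_i)_i$ is universal for a small $\varepsilon>0$. By Lemma 3.5(c) and scaling, polygonal controls steer (1) from $\lambda^{-1}Z$ to $Y$ for all small $\lambda$. Reverse these trajectories and put $L=\varepsilon/\lambda$.

(b) Let the formation consist of $0$ and a finite set of unit vectors such that every direction is within angle $\pi/4$ of one of them. Four unit vectors suffice in the plane. Start all followers at the same distance from the leader, so that $\beta=0$ for every pair.

Suppose a copy at scale $L$ is reached, with the central follower at relative position $z$. Some other follower is then at $z+Lv$, where $|v|=1$ and $v\cdot z\ge|z|/\sqrt2$. Hence $|z+Lv|-|z|\ge L/\sqrt2$, so this pair has $\beta\ge1/\sqrt2$. Lemma 3.1, applied to the reversed trajectory, contradicts the initial condition. ∎

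## 6 Conclusion

This paper characterizes the initial configurations from which one leader can place $N\ge3$ identical pure pursuers in every formation around itself, up to scale. A leader at least as fast as the followers can always do so. A slower leader can do so exactly from the interior of the simultaneous capture set, except in the plane at speed ratios $\mu\le1/2$, where it never can. In every dimension $d\ge2$, the ratio $1/2$ is the exact threshold both for controlling all configurations in a ball and for herding fleeing agents from arbitrary positions.

The results describe the union of the joint DRS over time, rather than its boundary at a fixed time. They assume point capture. Each individual steering task remains feasible for a sufficiently small positive capture radius, but the proofs give no estimate of that radius, of the final scale, or of the number of turns. The dependence of these quantities on $N$ and $\mu$ is left open.

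## References

[1] V. R. Makkapati, T. R. Vechalapu, V. Comandur, and S. Hutchinson. Dependent reachable sets for the constant bearing pursuit strategy. arXiv:2512.00273, 2025.

[2] V. Comandur, T. R. Vechalapu, V. R. Makkapati, P. Tsiotras, and S. Hutchinson. Desensitization and deception in differential games with asymmetric information. *Dynamic Games and Applications*, 2024.

[3] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll. One Apollonius circle is enough for many pursuit-evasion games. arXiv:2111.09205, 2021.

[4] V. R. Makkapati and P. Tsiotras. Optimal evading strategies and task allocation in multi-player pursuit-evasion problems. *Dynamic Games and Applications*, 9, 2019.

[5] A. Bressan and D. Zhang. Control problems for a class of set valued evolutions. *Set-Valued and Variational Analysis*, 20:581–601, 2012.

[6] D. Ko and E. Zuazua. Asymptotic behavior and control of a "guidance by repulsion" model. arXiv:1911.01133, 2019.

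[7] A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905, 2019.

[8] N. A. Shneydor. *Missile Guidance and Pursuit: Kinematics, Dynamics and Control*. Horwood, 1998.

[9] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control*, 12, 1974.

[10] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[11] E. D. Sontag. *Mathematical Control Theory*, 2nd edition. Springer, 1998.

[12] B. Bonnard, V. Jurdjevic, I. Kupka, and G. Sallet. Transitivity of families of invariant vector fields on the semidirect products of Lie groups. *Transactions of the American Mathematical Society*, 271, 1982.

[13] J. D. Lawson. Maximal subsemigroups of Lie groups that are total. *Proceedings of the Edinburgh Mathematical Society*, 30, 1987.

[14] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12, 1972.

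[15] G. Koenigs. Recherches sur les intégrales de certaines équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 1884.
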